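# Sharp Global Bias Bounds for Shape Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distribution regression (DR) and quantile regression (QR) are usually applied to data that satisfy neither model. Leorato and Peracchi (2015) derive the bias of linear logit DR and linear QR to first order near a logistic linear location model. We bound the bias at any distance from that model and over all quantile levels. We assume only an intercept, finite second moments, no collinearity, and a conditional distribution function that is continuous and strictly increasing on the real line. The $L^2$ bias of the quantiles obtained by rearranging DR is at most twice the $L^2$ distance between the true quantiles and the model, for every design and dimension. The constant 2 is the best possible. No design-free bound of this kind holds for QR, whose worst-case factor is of the exact order of an $L^2$–$L^1$ moment ratio of the regressors. For the distribution function the ranking is reversed. We also obtain mean-square versions of the first-order expansions without smoothness or trimming, and a finite-sample risk bound for DR at the points of an arbitrary fixed design.

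KEYWORDS: Distribution regression; quantile regression; misspecification; rearrangement; Wasserstein distance.

JEL CLASSIFICATIONS: C14, C21, C25.

## 1 Introduction

Anyone who fits a model to a whole conditional distribution would like to know that a nearly correct model gives a nearly correct answer. This paper asks whether the two standard approaches offer such a guarantee. Distribution regression (DR), introduced by Foresi and Peracchi (1995) and developed by Chernozhukov, Fernández-Val and Melly (2013), estimates the conditional distribution function (CDF) by one binary regression per cutoff. Quantile regression (QR), due to Koenker and Bassett (1978), estimates the conditional quantile function (CQF) one level at a time. Rearrangement turns either fit into a proper CDF and a proper CQF.

Koenker, Leorato and Peracchi (2013) compare the two approaches in location and location-scale models. The closest work to ours is Leorato and Peracchi (2015), henceforth LP. Their Theorem 4 expands the population analogs of the direct and rearranged estimators along a path of models that approaches a logistic linear location model. It concerns infinitesimal misspecification, a given distribution of the regressors and a trimmed range of levels. It also requires a differentiable path, and finitely many roots of the equations that invert the fitted curves.

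Other available results do not give a global guarantee for the quantiles. Angrist, Chernozhukov and Fernández-Val (2006) represent QR as a weighted least-squares approximation, with weights that depend on the unknown density and on the solution. Belloni et al. (2019) bound the approximation error of QR at trimmed levels under conditions on the density and the design. Chernozhukov, Fernández-Val and Galichon (2010) show that rearranging a curve reduces its error, but this does not control the error of the inverse curve.

Our main result is that the root integrated squared bias of the DR quantiles never exceeds twice the distance of the true CQF from the logistic linear location model. We then complete the comparison for the two criteria used in Figures 1 and 2 of LP. The table gives the worst-case ratio of bias to distance from the model, over all designs and all conditional distributions satisfying our assumptions.

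| | Rearranged DR | Rearranged QR |
|---|---|---|
| $L^2$ distance between CQFs | $2$ | $\infty$ |
| $L^2$ distance between CDFs | $\infty$ | $1$ |

The upper bound 1 follows from known properties of scoring rules (Gneiting and Ranjan 2011; Fakoor et al. 2023). To our knowledge, the other three entries are new. Each approach thus has a design-free guarantee only for the function that it estimates *indirectly*.

The main argument joins two existing ideas. One is the Pythagorean identity for information projections (Csiszár 1975). The other is the link between integrated binary entropy and the logistic distribution, which appears in the maximum entropy results of Klein, Mangold and Doll (2016). We extend this link to non-monotone curves by integrating over the region between two graphs, as in the mixture representations of Ehm et al. (2016).

Throughout, $\boldsymbol X$ is a $d$-vector of known functions of the covariates $X$, and $\boldsymbol x$ is its value at $X=x$. The CDF and CQF of $Y$ are $F(y\mid x)$ and $Q(p\mid x)$. We write $\Lambda$, $\lambda$ and $L$ for the distribution, density and quantile functions of the standard logistic law.

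Section 2 defines the estimators. Section 3 gives the global bounds for the CQF. Section 4 treats local misspecification, the CDF and finite samples. Section 5 concludes, and the Appendix contains the proofs.

## 2 Direct and indirect estimators

Our population results use two assumptions:

**A.1:** The first element of $\boldsymbol X$ is 1, and $\mathbb E\,\boldsymbol X\boldsymbol X^\top$ is finite and nonsingular.

**A.2:** $\mathbb E\,Y^2<\infty$, and $F(\cdot\mid x)$ is continuous and strictly increasing on $\mathbb R$ for every $x$.

The population analogs of the direct estimators are $F^\ddagger(y\mid x)=\Lambda(\boldsymbol x^\top\theta(y))$ and $Q^*(p\mid x)=\boldsymbol x^\top\gamma(p)$. Here $\theta(y)$ maximizes the expected logit log-likelihood of $1\{Y\le y\}$, and $\gamma(p)$ minimizes $\mathbb E\,\rho_p(Y-\boldsymbol X^\top\gamma)$, where $\rho_p(z)=z(p-1\{z\le0\})$. Under A.1–A.2 both losses are strictly convex and coercive. The solutions are therefore unique and continuous in their index, and they satisfy
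$$
\mathbb E\big[(F^\ddagger(y\mid X)-F(y\mid X))\boldsymbol X\big]=0,\qquad
\mathbb E\big[(F(Q^*(p\mid X)\mid X)-p)\boldsymbol X\big]=0. \tag{1}
$$

Neither curve need be monotone. As in LP, the indirect estimators have population analogs
$$
Q^+(p\mid x)=\int_{\mathbb R}\big[1\{y>0\}-1\{F^\ddagger(y\mid x)>p\}\big]dy,\qquad
F^\circ(y\mid x)=\int_0^1 1\{Q^*(p\mid x)\le y\}\,dp. \tag{2}
$$
Their generalized inverses are denoted by $F^+$ and $Q^\circ$. By bias we mean the difference between a population analog and its target. We measure it in the norms
$$
\|f\|_W^2=\mathbb E\int_0^1f(p\mid X)^2dp,\qquad \|f\|_C^2=\mathbb E\int_{\mathbb R}f(y\mid X)^2dy .
$$
These give the conditional Wasserstein distance between CQFs and the conditional Cramér distance between CDFs.

The logistic linear location model, with scale $s>0$, is
$$
F_0(y\mid x)=\Lambda\big((y-\boldsymbol x^\top\beta)/s\big),\qquad Q_0(p\mid x)=\boldsymbol x^\top\beta+sL(p). \tag{3}
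$$
Both approaches are correctly specified under (3). The distances of the true distribution from this model are
$$
\omega_W=\inf_{\beta,s}\|Q-Q_0\|_W,\qquad \omega_C=\inf_{\beta,s}\|F-F_0\|_C .
$$
We also use the binary Kullback–Leibler divergence and its integral,
$$
k(a,b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b},\qquad D(A,B)=\mathbb E\int_{\mathbb R}k\big(A(y\mid X),B(y\mid X)\big)dy .
$$

## 3 Global comparisons

### 3.1 Bias of the rearranged DR estimator

The first part of our main result allows benchmarks more general than (3), which corresponds to $m=M=1/s$.

**Theorem 1** *If Assumptions A.1–A.2 hold, then $Q^+$ is well defined and finite almost everywhere, and:*

*(i) Let $F_0(y\mid x)=\Lambda(\boldsymbol x^\top\theta_0(y))$ be any CDF whose log-odds have all their difference quotients in $y$ in an interval $[m,M]\subset(0,\infty)$. Let $Q_0$ be its CQF. Then*
$$
m\,\|Q^+-Q_0\|_W^2+2D(F,F^\ddagger)\le M\,\|Q-Q_0\|_W^2. \tag{4}
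$$
*Equality holds if $m=M$ and $F^\ddagger$ is a proper CDF.*

*(ii) $\|Q^+-Q_0\|_W\le\|Q-Q_0\|_W$ for every $Q_0$ of the form (3), and*
$$
\|Q^+-Q\|_W\le2\,\omega_W. \tag{5}
$$

*(iii) The constant 2 in (5) cannot be reduced. This is so even if $\boldsymbol X=(1,X)^\top$, $X$ takes three values, and $Y=r(X)+sU$ for some function $r$, with $U$ standard logistic and independent of $X$.*

Fitting and rearranging therefore never increases the distance to any logistic linear location model. No density or bound on the regressors is needed, and $F^\ddagger$ may cross a given level infinitely often.

The bound has a simple interpretation. The variable $U=L(F(Y\mid X))$ is standard logistic and independent of $X$, and $\|Q-Q_0\|_W^2=\mathbb E(Y-\boldsymbol X^\top\beta-sU)^2$. Let $\sigma^2$ be the variance of the residual from the linear projection of $Y$ on $\boldsymbol X$, and let $\varrho$ be the correlation of this residual with $U$. Then (5) reads
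$$
\|Q^+-Q\|_W\le2\sigma\sqrt{1-\varrho^2}.
$$
In a Gaussian linear model $\varrho\approx0.996$, so the bound is about $0.18\,\sigma$ whatever the slopes, the design and the dimension.

### 3.2 Bias of the QR estimators

The corresponding result for QR involves the design through
$$
\kappa=\sup_{b\ne0}\frac{[\mathbb E(\boldsymbol X^\top b)^2]^{1/2}}{\mathbb E|\boldsymbol X^\top b|},
$$
which lies in $[1,\infty)$ under A.1.

**Theorem 2** *(i) If Assumptions A.1–A.2 hold, then*
$$
\|Q^\circ-Q\|_W\le\|Q^*-Q\|_W\le9\,\kappa\,\omega_W .
$$

*(ii) Fix $\varepsilon>0$. There is a sequence of models $Y=r(X)+U$, with $\boldsymbol X=(1,X)^\top$, $X$ taking four values, $U$ standard logistic and independent of $X$, and $|r|\le\varepsilon$, along which*
$$
\omega_W\le\varepsilon,\qquad\kappa\to\infty,\qquad\liminf\frac{\|Q^\circ-Q\|_W}{\kappa\,\varepsilon}\ge1 .
$$

Linear dependence on $\kappa$ is thus the exact worst-case order. In part (ii) the omitted term is uniformly small. The bias of QR nevertheless diverges, while that of DR stays at or below $2\varepsilon$. The example has rare, distant values of $X$ that barely enter the QR moment conditions but dominate the squared error.

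## 4 Further comparisons

### 4.1 Bias under local misspecification

Consider now the non-separable model of LP,
$$
Y=\boldsymbol X^\top\beta+\psi_\varepsilon(X,U), \tag{6}
$$
where $U$ is standard logistic and independent of $X$, and $\psi_\varepsilon(x,\cdot)$ is increasing. Let $F_\varepsilon$ and $Q_\varepsilon$ be its CDF and CQF, and let $F_0$ and $Q_0$ be as in (3) with $s=1$.

Let $\mathscr H$ be the $L^2$ space of the law of $(X,U)$. We read a function of $(x,u)$ as a function of $(x,p)$ through $u=L(p)$, and as a function of $(x,y)$ through $u=y-\boldsymbol x^\top\beta$. The norm of $\mathscr H$ is then $\|\cdot\|_W$. With $\lambda_y(x)=\lambda(y-\boldsymbol x^\top\beta)$, define
$$
\begin{aligned}
(\Pi_D\Psi)(x,y-\boldsymbol x^\top\beta)&=\boldsymbol x^\top\big[\mathbb E\,\lambda_y(X)\boldsymbol X\boldsymbol X^\top\big]^{-1}\,\mathbb E\big[\lambda_y(X)\Psi(X,y-\boldsymbol X^\top\beta)\boldsymbol X\big],\\
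(\Pi_Q\Psi)(x,u)&=\boldsymbol x^\top\big[\mathbb E\,\boldsymbol X\boldsymbol X^\top\big]^{-1}\,\mathbb E\big[\Psi(X,u)\boldsymbol X\big].
\end{aligned}
$$
These are the orthogonal projections in $\mathscr H$ onto the functions of the form $\boldsymbol x^\top a(y)$ and $\boldsymbol x^\top b(u)$, respectively.

**Theorem 3** *Suppose that model (6) satisfies A.1–A.2 for all small $\varepsilon>0$, and that $(\psi_\varepsilon-u)/\varepsilon\to\Psi$ in $\mathscr H$ as $\varepsilon\downarrow0$. Then*
$$
\begin{aligned}
\|Q_\varepsilon^+-Q_0-\varepsilon\,\Pi_D\Psi\|_W&=o(\varepsilon),\\
\|G_\varepsilon-F_0+\varepsilon\lambda\,\Pi_D\Psi\|_C&=o(\varepsilon)\quad\text{for }G_\varepsilon=F^\ddagger_\varepsilon,\,F_\varepsilon^+,\\
\|B_\varepsilon-Q_0-\varepsilon\,\Pi_Q\Psi\|_W&=o(\varepsilon)\quad\text{for }B_\varepsilon=Q^*_\varepsilon,\,Q_\varepsilon^\circ,\\
\|F^\circ_\varepsilon-F_0+\varepsilon\lambda\,\Pi_Q\Psi\|_C&=o(\varepsilon).
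\end{aligned}
$$

The leading terms are those in Theorem 4 of LP. Their hypothesis and conclusion are pointwise, whereas ours are in mean square over the whole range, as is needed for integrated bias. We require neither differentiability in $u$ nor a condition on roots.

The local biases for the CQF are $\|\Psi-\Pi_D\Psi\|_W$ and $\|\Psi-\Pi_Q\Psi\|_W$. Both are at most $\|\Psi\|_W$, so first-order analysis cannot detect the gap between Theorems 1 and 2.

The projections also settle, for the CQF, a comparison that LP leave dependent on the form of misspecification. Under omitted variables, $\Psi$ depends only on $x$. Then $\Pi_Q\Psi=\boldsymbol x^\top b$ for a constant vector $b$, and this function lies in the range of $\Pi_D$. Hence the integrated local squared bias of DR is never larger than that of QR.

### 4.2 Bias in estimating the CDF

For the CDF, the roles of the two approaches are exchanged. The inequality in part (i) below is the known entry of our table.

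**Proposition 1** *(i) Under A.1–A.2, $\|F^\circ-F\|_C\le\omega_C$, and the constant 1 cannot be reduced.*

*(ii) For every $c<\infty$ there is a model satisfying A.1–A.2, with $\boldsymbol X=(1,X)^\top$ and $X$ uniform on three points, in which both $\|F^\ddagger-F\|_C$ and $\|F^+-F\|_C$ exceed $c\,\omega_C$.*

In part (ii) we have $\kappa\le\sqrt3$, so a bound on $\kappa$ does not restore the guarantee for DR.

### 4.3 Mean squared error in finite samples

Let $\boldsymbol x_1,\dots,\boldsymbol x_n\in\mathbb R^d$ be fixed vectors with first element 1, where $d\le n$. Let $\hat F_n^\ddagger(y\mid x_i)$ be the fitted logit probabilities at cutoff $y$. When the likelihood has no maximizer, we take their limits along a maximizing sequence; the proof shows that these exist and are unique. Define $\hat Q_n^+$ from $\hat F_n^\ddagger$ as in (2).

Write $\|\cdot\|_n$ for $\|\cdot\|_W$ with the expectation replaced by the average over $i$, and put $H(a)=-a\ln a-(1-a)\ln(1-a)$.

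**Theorem 4** *Let $Y_1,\dots,Y_n$ be independent, with finite variances, arbitrary distribution functions $F_i$ and quantile functions $Q(\cdot\mid x_i)$. For every $Q_0$ of the form (3),*
$$
\mathbb E\|\hat Q_n^+-Q_0\|_n^2\le\|Q-Q_0\|_n^2+2s\,v_n,\qquad
v_n=\int_{\mathbb R}\min\Big\{\frac dn\ln\frac{en}d,\ \frac1n\sum_iH(F_i(y))\Big\}dy .
$$
*Consequently,*
$$
\big(\mathbb E\|\hat Q_n^+-Q\|_n^2\big)^{1/2}\le2\|Q-Q_0\|_n+\sqrt{2s\,v_n}.
$$
*If $n^{-1}\sum_i\Pr\{|Y_i|\ge z\}\le2e^{-z/\tau}$ for all $z>0$, then $v_n\le9\tau\,(d/n)\ln^2(en/d)$.*

The bound concerns the design points only. It involves no eigenvalue or leverage condition, and it allows discrete outcomes.

The rate is within one logarithm of the worst-case rate of this estimator. To see this, take a saturated design with $d$ groups of size $N=n/d$ and standard logistic outcomes. Then $\hat Q_n^+$ is the empirical quantile function within each group. The $j$th logistic order statistic has variance $\sum_{l\ge j}l^{-2}+\sum_{l\ge N+1-j}l^{-2}$, which exceeds $1/j+1/(N+1-j)$. The mean squared error is therefore at least $2(d/n)\ln(n/d)$.

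## 5 Conclusions

Under A.1–A.2, the $L^2$ bias of rearranged logit DR for the CQF is at most twice the distance from the logistic linear location model, and this factor is sharp. For QR the worst-case factor grows in proportion to $\kappa$. For the CDF, QR has a design-free guarantee and DR does not.

LP show that, under correct specification, the relative efficiency of the two approaches is the same for both targets. Under misspecification, their worst-case ranking depends on the target and favors the indirect estimator in each case.

## A Proofs

### Preliminaries

We use the standard bounds $2(a-b)^2\le k(a,b)\le(a-b)^2/[b(1-b)]$, the first of which is Pinsker's inequality. Direct calculation gives
$$
k(a,b)=\int_b^a\big(L(p)-L(b)\big)dp=\int_a^b\frac{p-a}{p(1-p)}dp, \tag{7}
$$
$$
k(a,c)=k(a,b)+k(b,c)+(a-b)\big(L(b)-L(c)\big). \tag{8}
$$
We also use three elementary facts.

**(F1)** If $|S|\le1$, and $S$ is nonnegative on one side of $c$ and nonpositive on the other, then $\int|S(z)||z-c|\,dz\ge\frac12(\int S)^2$. Indeed, a mass $a$ on either side contributes at least $a^2/2$. Equality holds if $|S|$ is the indicator of an interval with endpoint $c$.

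**(F2)** The $L^2(0,1)$ distance between the quantile functions of two random variables is at most the $L^2$ distance between the variables. In particular, increasing rearrangement does not increase the $L^2$ distance to a nondecreasing function.

**(F3)** Under A.1, the map $\mu(\theta)=\mathbb E[\Lambda(\boldsymbol X^\top\theta)\boldsymbol X]$ has the continuous positive definite Jacobian $\mathbb E[\lambda(\boldsymbol X^\top\theta)\boldsymbol X\boldsymbol X^\top]$. It is therefore a diffeomorphism of $\mathbb R^d$ onto an open set.

The first lemma concerns a single value of $x$, which we suppress.

**Lemma 1** *Let $F_0=\Lambda\circ t$, where $t$ has difference quotients in $[m,M]\subset(0,\infty)$, and let $Q_0=F_0^{-1}$. For measurable $A:\mathbb R\to[0,1]$, put $D_A=\int k(A,F_0)\,dy$, and define $Q_A$ from $A$ by the first formula in (2).*

*(a) If $D_A<\infty$, then $Q_A$ is finite almost everywhere and $m\int(Q_A-Q_0)^2dp\le2D_A$.*

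*(b) If $A$ is a distribution function, then $2D_A\le M\int(Q_A-Q_0)^2dp$.*

*(c) If $m=M=1$, $D_A<\infty$, and $\phi$ is bounded and Lipschitz with constant $c$, then*
$$
\Big|\int\phi\,(A-F_0)\,dy+\int_0^1\phi(Q_0)(Q_A-Q_0)\,dp\Big|\le c\,D_A .
$$

*Proof.* Let
$$
S(y,p)=1\{A(y)>p\}-1\{F_0(y)>p\},\qquad I=\iint|S|\,|y-Q_0(p)|\,dy\,dp .
$$
By (7), $D_A=\iint|S|\,|t(Q_0(p))-t(y)|\,dy\,dp$. Hence $mI\le D_A\le MI$.

If $I<\infty$, then $\iint|S|\le2+I<\infty$. In that case $\int S\,dp=A-F_0$ and, for almost every $p$, $\int S\,dy=Q_0-Q_A$. The function $S(\cdot,p)$ is nonnegative to the left of $Q_0(p)$ and nonpositive to the right, so (F1) gives (a).

If $A$ is a distribution function, the equality case of (F1) gives $2I=\int(Q_A-Q_0)^2$, which proves (b). The left side of (c) equals $|\iint S\,[\phi(y)-\phi(Q_0(p))]|$, which is at most $cI=cD_A$. ∎

### Theorem 1

*(i)–(ii) The bounds.* Apply (8) with $(a,b,c)=(F,F^\ddagger,F_0)$. The last term is $(F-F^\ddagger)\boldsymbol x^\top(\theta(y)-\theta_0(y))$, which has mean zero for each $y$ by (1). Taking expectations and then integrating over $y$ gives
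$$
D(F,F_0)=D(F,F^\ddagger)+D(F^\ddagger,F_0). \tag{9}
$$
For $F_0=\Lambda(y)$, the left side is finite by Lemma 1(b) and $\mathbb E\,Y^2<\infty$. Lemma 1(a) then shows that $Q^+$ is finite almost everywhere.

For general $F_0$, apply Lemma 1(b) to the left side of (9) and Lemma 1(a) to its last term. This gives (4). Both steps are equalities if $m=M$ and $F^\ddagger$ is a CDF. Part (ii) follows from (4) with $m=M$ and the triangle inequality.

*(iii) Sharpness.* Fix $K>1$ and $\nu\in(1/2,1)$. Put $\ell=L(\nu)$, $\nu_0=\nu_1=\nu$ and $\nu_K=\Lambda(-(2K-1)\ell)$. The vector
$$
(c_0,c_1,c_K)=(K-1,\,-K,\,1)
$$
satisfies $\sum c_x=\sum c_xx=0$. Let $X$ take the value $x\in\{0,1,K\}$ with probability $\pi_x=|c_x|/(N\nu_x)$, where $N$ is the normalizing constant. Let $Y=r(X)+sU$ with $r(x)=1\{x=1\}$.

In $L^2(\pi)$, the orthogonal complement of the affine functions is spanned by $c_x/\pi_x$. Taking $\beta$ to be the least-squares coefficient of $r$ gives, for all $s$,
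$$
\omega_W^2\le\frac{(\sum c_xr(x))^2}{\sum c_x^2/\pi_x}=\frac{K^2}{N[(2K-1)\nu+\nu_K]}. \tag{10}
$$

Let $\bar\theta=(-\ell,2\ell)^\top$. At $x=0,1,K$ the values of $\Lambda(\boldsymbol x^\top\bar\theta)$ are $1-\nu$, $\nu$ and $1-\nu_K$. Thus
$$
\pi_x\big[\Lambda(\boldsymbol x^\top\bar\theta)-1\{x\ne1\}\big]=-c_x/N,
$$
and so $\mu(\bar\theta)=\mathbb E[1\{X\ne1\}\boldsymbol X]$.

Now let $s\downarrow0$. For $0<y<1$ we have $F(y\mid x)\to1\{x\ne1\}$, so (1) and (F3) give $\theta(y)\to\bar\theta$. The intercept equation in (1) gives
$$
\mathbb E\int_{-\infty}^0F^\ddagger dy+\mathbb E\int_1^\infty(1-F^\ddagger)\,dy=\mathbb E(-Y)_++\mathbb E(Y-1)_+\le s\,\mathbb E|U| .
$$
Hence $\int|F^\ddagger-A|\,dy\to0$ for each $x$, where $A(y\mid x)$ equals $0$ for $y<0$, $\Lambda(\boldsymbol x^\top\bar\theta)$ for $0\le y<1$, and $1$ for $y\ge1$. By (2),
$$
\int|Q^+-Q_A|\,dp\le\int|F^\ddagger-A|\,dy\to0 .
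$$
Also, $Q\to r$ pointwise, and $|Q_A(\cdot\mid x)-r(x)|$ is the indicator of a set of measure $\nu_x$. Fatou's lemma yields
$$
\liminf_{s\downarrow0}\|Q^+-Q\|_W^2\ge\sum\pi_x\nu_x=2K/N .
$$
The ratio of this bound to the right side of (10) is at least $2(2K-1)\nu/K$. It tends to 4 as $K\to\infty$ and $\nu\to1$. ∎

### Theorem 2

*(i) The upper bound.* The first inequality is (F2). For the second, fix a model of the form (3). By equivariance of QR we may take $\beta=0$ and $s=1$. Put $R=Q-L$ and $\Delta=Q^*-L$. For each $p$, $\Delta$ is linear in $\boldsymbol x$.

Define the excess loss
$$
\mathcal E_p(z\mid x)=\mathbb E\big[\rho_p(Y-z)-\rho_p(Y-Q(p\mid x))\mid X=x\big]=\int_{Q(p\mid x)}^z\big(F(y\mid x)-p\big)dy .
$$
Write $Y=Q(V\mid X)$, with $V$ uniform and independent of $X$. For $p+h\in[0,1]$ we have
$$
\rho_p(Y-z)\ge(p-1\{V\le p+h\})(Y-z),
$$
with equality when $h=0$ and $z=Q(p\mid X)$. Taking conditional expectations and using (7),
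$$
\mathcal E_p(z\mid x)\ge hz-\int_p^{p+h}Q(v\mid x)\,dv=h\,(z-L(p))-k(p+h,p)-\int_p^{p+h}R(v\mid x)\,dv. \tag{11}
$$

Let $q$ be the marginal quantile function of $Y$, and put
$$
g(p)=\frac{\mathbb E\,\mathcal E_p(q(p)\mid X)}{p(1-p)},\qquad g_0(p)=\frac{\mathbb E\,\mathcal E_p(L(p)\mid X)}{p(1-p)} .
$$
Since $q(p)$ is the best constant fit, $0\le g\le g_0$. Since the regressors include a constant, $\mathbb E\,\mathcal E_p(Q^*(p\mid X)\mid X)\le p(1-p)g(p)$.

Let $\mathcal MR(p\mid x)$ be the supremum of the averages of $|R(\cdot\mid x)|$ over subintervals of $(0,1)$ with endpoint $p$. In (11), take $z=Q^*(p\mid x)$ and $h=\eta\,p(1-p)\operatorname{sign}\Delta(p\mid x)$, where $0<\eta\le1$. Then $k(p+h,p)\le\eta^2p(1-p)$. Taking expectations and dividing by $\eta\,p(1-p)$ gives
$$
\mathbb E|\Delta|\le\mathbb E\,\mathcal MR+\eta+g/\eta .
$$
Choose $\eta=\min\{1,\sqrt g\}$, or let $\eta\downarrow0$ if $g=0$. Then $(\eta+g/\eta)^2\le4g+g^2$. Thus, for every $p$,
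$$
(\mathbb E\,\Delta^2)^{1/2}\le\kappa\Big[\mathbb E\,\mathcal MR+(4g_0+g^2)^{1/2}\Big]. \tag{12}
$$

It remains to integrate the three terms. Each one-sided maximal operator has $L^2$ norm at most 2, as does the Hardy operator $f\mapsto p^{-1}\int_0^pf$ (Hardy, Littlewood and Pólya 1952). Hence
$$
\|\mathcal MR\|_W\le2\sqrt2\,\|R\|_W .
$$
By Tonelli's theorem, the second formula in (7), and Lemma 1(a)–(b),
$$
\int_0^1g_0\,dp=D(F,\Lambda)=\tfrac12\|R\|_W^2. \tag{13}
$$

For the last term, put $\bar Q(p)=\mathbb E\,Q(p\mid X)$ and $w=\bar Q-q$, so that $\int_0^1w=0$. We have
$$
\mathbb E\,\rho_p(Y-q(p))=p\,\mathbb EY-\int_0^pq,\qquad \mathbb E\,\rho_p(Y-Q(p\mid X))=p\,\mathbb EY-\int_0^p\bar Q .
$$
Therefore $p(1-p)g(p)=\int_0^pw$, and
$$
g(p)=\frac1p\int_0^pw-\frac1{1-p}\int_p^1w,\qquad\|g\|_{L^2}\le4\|w\|_{L^2}. \tag{14}
$$
Applying (F2) to $\bar Q(V)$ and $Y$ gives $\|w\|_{L^2}\le\|Q-\bar Q\|_W$. This is at most $\|R\|_W$, because $Q-\bar Q$ is $R$ centered at each $p$.

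Substituting in (12), we obtain $\|\Delta\|_W\le\kappa(2\sqrt2+\sqrt{18})\|R\|_W$. Thus
$$
\|Q^*-Q\|_W\le(1+5\sqrt2\,\kappa)\|R\|_W\le9\kappa\|R\|_W .
$$
Taking the infimum over (3) proves (i).

*(ii) The lower bound.* Let $X$ be symmetric on $\{\pm1,\pm K\}$, with $\Pr\{|X|=K\}=\pi=K^{-3/2}$. Put $r(x)=\varepsilon x\,1\{|x|=1\}$, so that $\omega_W\le\varepsilon$, and let $K\to\infty$. Since $\mathbb E|a+bX|\ge(1-\pi)\max\{|a|,|b|\}$,
$$
\frac{\pi K^2}{(1+\pi K)^2}\le\frac{\mathbb EX^2}{(\mathbb E|X|)^2}\le\kappa^2\le\frac{2+\pi K^2}{(1-\pi)^2}.
$$
Hence $\kappa^2\sim\pi K^2=\sqrt K$.

The points $\pm K$ contribute at most $\pi$ and $\pi K$, in absolute value, to the two QR equations in (1). Both quantities vanish in the limit. Writing $\gamma=(\gamma_0,\gamma_1)^\top$, we deduce that
$$
\Lambda\big(\gamma_0(p)\pm(\gamma_1(p)-\varepsilon)\big)\to p
$$
for both signs. Thus $\gamma(p)\to(L(p),\varepsilon)^\top$ for every $p$.

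It follows that $Q^*(V\mid\pm K)/K\to\pm\varepsilon$ almost surely. The quantiles $Q^\circ(p\mid\pm K)/K$ of these variables have the same limits. Since $Q(p\mid\pm K)=L(p)$, Fatou's lemma gives $\liminf\|Q^\circ-Q\|_W^2/(\pi K^2)\ge\varepsilon^2$. ∎

### Theorem 3

Let $\mathscr T$ consist of the bounded measurable functions $\phi(x,u)$ that are Lipschitz in $u$ uniformly in $x$ and vanish for $u$ outside some bounded set. This class is dense in $\mathscr H$. We write $\langle\cdot,\cdot\rangle$ for the inner product of $\mathscr H$.

**Lemma 2** *Let $G_\varepsilon$ be CDFs whose CQFs $B_\varepsilon$ satisfy $(B_\varepsilon-Q_0)/\varepsilon\to\Xi$ in $\mathscr H$. Then $\|(G_\varepsilon-F_0)/\varepsilon+\lambda\Xi\|_C\to0$.*

*Proof.* For $\phi\in\mathscr T$, let $A_\varepsilon=\Lambda(u-\varepsilon\phi)$. By (8),
$$
D(G_\varepsilon,A_\varepsilon)=D(G_\varepsilon,F_0)+D(F_0,A_\varepsilon)+\varepsilon\,\mathbb E\int(G_\varepsilon-F_0)\phi\,dy .
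$$
After division by $\varepsilon^2$, the three terms on the right tend to $\frac12\|\Xi\|_W^2$, $\frac12\|\phi\|_W^2$ and $-\langle\phi,\Xi\rangle$. These limits follow from Lemma 1(a)–(b), bounded convergence, and Lemma 1(c), respectively. Pinsker's inequality now gives
$$
\limsup\|G_\varepsilon-A_\varepsilon\|_C/\varepsilon\le\tfrac12\|\Xi-\phi\|_W .
$$
Moreover, $(A_\varepsilon-F_0)/\varepsilon\to-\lambda\phi$ in $\|\cdot\|_C$, and $\|\lambda(\Xi-\phi)\|_C\le\frac12\|\Xi-\phi\|_W$ because $\lambda\le1/4$. Let $\phi\to\Xi$. ∎

In particular, $e_\varepsilon=(F_\varepsilon-F_0)/\varepsilon\to-\lambda\Psi$ in $\|\cdot\|_C$. It suffices to prove each claim of the theorem along a subsequence of an arbitrary sequence $\varepsilon\downarrow0$, so we pass to subsequences freely.

*(a) The DR estimators.* We may assume that $e_\varepsilon\to-\lambda\Psi$ almost everywhere, and also in mean square over $X$ for almost every $y$. Write $F_0=\Lambda(\boldsymbol x^\top\theta_0(y))$. By (1),
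$$
\mu(\theta_\varepsilon(y))-\mu(\theta_0(y))=\varepsilon\,\mathbb E[e_\varepsilon(y\mid X)\boldsymbol X].
$$
So (F3) gives $(F^\ddagger_\varepsilon-F_0)/\varepsilon\to-\lambda\Pi_D\Psi$ almost everywhere. By Taylor expansion, almost everywhere,
$$
\varepsilon^{-2}k(F_\varepsilon,F_\varepsilon^\ddagger)\to\tfrac12\lambda(\Psi-\Pi_D\Psi)^2,\qquad
\varepsilon^{-2}k(F_\varepsilon^\ddagger,F_0)\to\tfrac12\lambda(\Pi_D\Psi)^2 .
$$
By (9) and Lemma 1, the sum of the integrals of the two left sides tends to $\frac12\|\Psi\|_W^2$. By orthogonality, this is also the sum of the integrals of the limits. The lemmas of Fatou and Scheffé then show that both convergences hold in $L^1$. Pinsker's inequality and generalized dominated convergence give the claim for $F^\ddagger_\varepsilon$.

Put $Z_\varepsilon=(Q_\varepsilon^+-Q_0)/\varepsilon$. Lemma 1(a) gives $\limsup\|Z_\varepsilon\|_W\le\|\Pi_D\Psi\|_W$. Lemma 1(c) gives $\langle\phi,Z_\varepsilon\rangle\to\langle\phi,\Pi_D\Psi\rangle$ for all $\phi\in\mathscr T$. Thus $Z_\varepsilon\to\Pi_D\Psi$ weakly, and the norm bound makes the convergence strong. Lemma 2 then gives the claim for $F_\varepsilon^+$.

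*(b) The direct QR estimator at almost every level.* By equivariance, take $\beta=0$. At level $p=\Lambda(u)$, the vector $b_\varepsilon$ defined by $\boldsymbol x^\top b_\varepsilon=(Q^*_\varepsilon-u)/\varepsilon$ minimizes the convex function
$$
J_\varepsilon(b,u)=\varepsilon^{-2}\,\mathbb E\int_u^{u+\varepsilon\boldsymbol X^\top b}\big(\Lambda(y)-\Lambda(u)\big)dy+\mathbb E\Big[\boldsymbol X^\top b\int_0^1e_\varepsilon(u+t\varepsilon\boldsymbol X^\top b\mid X)\,dt\Big].
$$
The first term tends to $\frac12\lambda(u)\,\mathbb E(\boldsymbol X^\top b)^2$ by dominated convergence.

The operator $f\mapsto\int_0^1f(u+t\varepsilon\boldsymbol x^\top b\mid x)\,dt$ is a contraction for $\|\cdot\|_C$. It tends strongly to the identity, by continuity of translations and dominated convergence over $x$. By the Cauchy–Schwarz inequality, the second term therefore tends to $-\lambda(u)\,\mathbb E[\Psi(X,u)\boldsymbol X^\top b]$ in $L^2(du)$.

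Along a subsequence, for almost every $u$, these limits hold for all rational $b$. Convex functions that converge on a dense set converge locally uniformly. Since the limit is a positive definite quadratic, the minimizers converge. Thus, for almost every $p$,
$$
\mathbb E\big[(Q_\varepsilon^*-Q_0)/\varepsilon-\Pi_Q\Psi\big]^2\to0. \tag{15}
$$

*(c) Uniform integrability.* To integrate (15) over $p$ we use (12), with $R=Q_\varepsilon-L$, so that $R/\varepsilon\to\Psi$. It is enough to show that each of $\mathbb E(\mathcal MR)^2/\varepsilon^2$, $g^2/\varepsilon^2$ and $g_0/\varepsilon^2$ converges in $L^1(0,1)$.

The first converges because $\mathcal M$ is sublinear and bounded on $L^2$.

For the second, apply step (a) with the constant as the only regressor. Then $Q^+_\varepsilon=q$, so $(q-L)/\varepsilon\to\mathbb E\,\Psi(X,L(\cdot))$ in $L^2$. By Jensen's inequality, $(\bar Q-L)/\varepsilon$ has the same limit. Hence $w/\varepsilon\to0$ in $L^2$, and (14) gives $g/\varepsilon\to0$ in $L^2$.

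For the third, take $z=L(p)$ and $h=-\varepsilon p(1-p)\phi$ in (11), where $\phi\in\mathscr T$ and $\varepsilon$ is small. Then
$$
\frac{g_0(p)}{\varepsilon^2}\ge\mathbb E\Big[\phi\int_0^1\frac{R(p+th\mid X)}\varepsilon\,dt-\frac{k(p+h,p)}{\varepsilon^2p(1-p)}\Big].
$$
The inner average tends to $\Psi$ in $\mathscr H$, by the maximal inequality and Lebesgue's differentiation theorem. The last ratio is at most $\phi^2$ and tends to $\phi^2/2$. So the right side tends in $L^1(0,1)$ to $\frac12\mathbb E\Psi^2-\frac12\mathbb E(\Psi-\phi)^2$. Letting $\phi\to\Psi$ shows that
$$
\int_0^1\big(\tfrac12\mathbb E\Psi^2-g_0/\varepsilon^2\big)_+dp\to0 .
$$
By (13), $\int g_0/\varepsilon^2\to\frac12\|\Psi\|_W^2$. Hence $g_0/\varepsilon^2\to\frac12\mathbb E\Psi^2$ in $L^1$. This proves the claim for $Q_\varepsilon^*$.

*(d) The rearranged QR estimators.* For $\phi\in\mathscr T$ and small $\varepsilon$, the function $Q_0+\varepsilon\phi$ is increasing in $p$. By (F2),
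$$
\|Q^\circ_\varepsilon-Q_0-\varepsilon\phi\|_W\le\|Q^*_\varepsilon-Q_0-\varepsilon\phi\|_W .
$$
Thus $\limsup\|(Q_\varepsilon^\circ-Q_0)/\varepsilon-\Pi_Q\Psi\|_W\le2\|\phi-\Pi_Q\Psi\|_W$, which can be made arbitrarily small. Lemma 2 gives the claim for $F_\varepsilon^\circ$. ∎

### Proposition 1

*(i) QR.* Fix $x$. For a measurable curve $B(p)$, put
$$
F_B(y)=\int_0^11\{B(p)\le y\}\,dp,\qquad S(y,p)=1\{B(p)\le y\}-1\{Q(p)\le y\}.
$$
Applying (F1) in the variable $p$ gives
$$
\int_0^1\mathcal E_p(B(p))\,dp=\iint|S|\,|F(y)-p|\,dp\,dy\ge\tfrac12\int(F_B-F)^2dy,
$$
with equality if $B$ is nondecreasing. At each $p$, the expected excess loss of $Q^*$ is at most that of $Q_0$. Therefore $\|F^\circ-F\|_C\le\|F_0-F\|_C$ for every model (3).

For sharpness, take $X$ uniform on three points and $\psi_\varepsilon=u+\varepsilon\phi(x)$, with $\phi\ne0$ orthogonal to $(1,X)$. Then $\Pi_Q\Psi=0$. Theorem 3 and Lemma 2 give $\|F_\varepsilon^\circ-F_\varepsilon\|_C/\|F_0-F_\varepsilon\|_C\to1$.

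*(ii) DR.* Let $X$ be uniform on $\{0,1,K\}$, where $K\ge2$, and let $\beta=(0,\,2K^{-1}\ln K)^\top$. Fix a smooth $\chi\ne0$ supported in $[-1,1]$. Put
$$
\Psi(x,u)=1\{x=K\}\,\chi(u+2\ln K),\qquad \psi_\varepsilon=u+\varepsilon\Psi .
$$
Assumptions A.1–A.2 hold for small $\varepsilon$. By Theorem 3 and Lemma 2, for $G_\varepsilon=F^\ddagger_\varepsilon$ or $F_\varepsilon^+$,
$$
\frac{\|G_\varepsilon-F_\varepsilon\|_C}{\|F_0-F_\varepsilon\|_C}\to\frac{\|\lambda(\Psi-\Pi_D\Psi)\|_C}{\|\lambda\Psi\|_C}. \tag{16}
$$

Let $(c_x)$ be as in the proof of Theorem 1(iii). At cutoff $y$, the normal equations for $\Pi_D$ give $\lambda_y(x)(\Psi-\Pi_D\Psi)=\xi(y)c_x$ for some scalar $\xi(y)$. Since $\Pi_D\Psi$ is affine in $x$ at fixed $y$,
$$
\xi(y)\sum_xc_x^2/\lambda_y(x)=\chi(y).
$$
Uniformly in $|y|\le1$ and $K\ge2$, the weights $\lambda_y(0)$ and $\lambda_y(1)$ are of exact order 1, and $\lambda_y(K)$ is of exact order $K^{-2}$. Hence $|\xi|\asymp|\chi|/K^2$. The numerator on the right of (16) is therefore of order $K^{-1}$, and the denominator is of order $K^{-2}$. Since $\omega_C\le\|F_0-F_\varepsilon\|_C$, it suffices to take $K$ large and then $\varepsilon$ small. ∎

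### Theorem 4

*(a) The fitted values.* Fix $y$. Let $I=(I_1,\dots,I_n)$ with $I_i=1\{Y_i\le y\}$, and let $\mathcal L(\theta)=\ln p_\theta(I)$ be the logit log-likelihood. It is bounded above and has a Lipschitz gradient, so its gradient tends to zero along any maximizing sequence. A limit point $(\hat a_i)$ of the fitted probabilities therefore satisfies $\sum_i(I_i-\hat a_i)\boldsymbol x_i=0$. It follows that, for every $\theta$,
$$
-\mathcal L(\theta)=\sum_i\big[H(\hat a_i)+k(\hat a_i,\Lambda(\boldsymbol x_i^\top\theta))\big].
$$
The divergences on the right vanish along the subsequence that defines $(\hat a_i)$. Hence
$$
\sup\mathcal L-\mathcal L(\theta)=\sum_ik\big(\hat a_i,\Lambda(\boldsymbol x_i^\top\theta)\big). \tag{17}
$$
By Pinsker's inequality, the fitted values converge to $\hat a_i=\hat F_n^\ddagger(y\mid x_i)$ along every maximizing sequence.

*(b) The risk bound.* Theorem 4.1 of Chardon, Pathak and Zhivotovskiy (2026) states that, for any design with $d\le n$,
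$$
\sum_{J\in\{0,1\}^n}\sup_\theta p_\theta(J)\le\sum_{j\le d}\binom nj\le(en/d)^d .
$$
For completeness, we recall the reason. Let $U_1,\dots,U_n$ be independent and standard logistic. Then $p_\theta(J)$ is at most the probability that the hyperplanes $\{b:\boldsymbol x_i^\top b=U_i\}$ have an open cell with sign pattern $J$. There are at most $\sum_{j\le d}\binom nj$ such cells.

Let $p_F$ be the true probability function of $I$. By the preceding bound and Jensen's inequality,
$$
\mathbb E[\sup\mathcal L-\ln p_F(I)]\le d\ln(en/d).
$$
Because $\mathcal L\le0$, the same expectation is also at most $\sum_iH(F_i(y))$. If $\theta_0(y)$ is the coefficient of model (3), then
$$
\mathbb E[\ln p_F(I)-\mathcal L(\theta_0(y))]=\sum_ik\big(F_i(y),F_0(y\mid x_i)\big).
$$
Add these relations, use (17), divide by $n$ and integrate over $y$. With $D$ now averaged over the design points, we obtain
$$
\mathbb E\,D(\hat F_n^\ddagger,F_0)\le D(F,F_0)+v_n .
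$$
Lemma 1(a)–(b) with $m=M=1/s$ gives the first claim. Minkowski's inequality gives the second.

*(c) Exponential tails.* The function $H$ is concave, and $H(a)\le2\sqrt{\min\{a,1-a\}}$. Under the tail condition, therefore, $n^{-1}\sum_iH(F_i(y))\le3e^{-|y|/(2\tau)}$. With $r=(d/n)\ln(en/d)\in[d/n,1]$,
$$
v_n\le\int_{\mathbb R}\min\{r,3e^{-|y|/(2\tau)}\}\,dy=4\tau r\ln(3e/r)\le9\tau\,\frac dn\ln^2\frac{en}d . \qquad∎
$$
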